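\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{Hyp}{H}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ws}{\omega^{sf}}
\newcommand{\wg}{\omega^{g}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\title{Poincar\'e's Lemma for Spherical and Gaussian Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the Gibbs measures of the spherical and of the Gaussian spin glass at Legendre dual parameters, for the same sub-Gaussian Wigner couplings and in zero field. At every temperature the two laws of $k$ out of $N$ spins merge in total variation if and only if $k=o(N)$, and we compute the limiting distance when $k$ is proportional to $N$. The common law may stop being Gaussian much earlier. The threshold has order $N$ above the critical temperature, $N^{1/3}$ at it, and $N^{2/3}$ below it, where the approximation is by a symmetric pair of Gaussians. We determine the order of the threshold uniformly across the transition. Far beyond it, the law of the spins is asymptotically singular with respect to every mixture of boundedly many Gaussians.

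\vspace{3mm}
\textbf{MSC:} 82B44, 60B20.
\end{abstract}

\maketitle

\section{Introduction and Main Results}

Poincar\'e's lemma says that finitely many coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\R^N$ become independent standard Gaussians as $N\to\infty$. Diaconis and Freedman \cite{DF} found its exact range: in total variation it holds for $k$ coordinates if and only if $k=o(N)$. For free spins this settles two questions at once, namely when the spherical and Gaussian ensembles agree, and when the spins are Gaussian.

Starting from this lemma, Genovese and Tantari \cite{GT} showed that the pressures of the spherical spin glass \cite{KTJ} and of the Gaussian spin glass \cite{BDG,BGGT} are Legendre transforms of each other. Such a duality does not compare the two Gibbs measures for a given realisation of the disorder. Here we ask how many spins one has to look at in order to tell them apart, and for how many spins their common law is Gaussian. The two answers separate at the critical temperature.

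We make the following assumption on the disorder.

\begin{Hyp}
The couplings $J_{ij}=J_{ji}$, $1\le i\le j\le N$, are i.i.d. Their law does not depend on $N$, has mean zero and variance one, and satisfies $\E e^{cJ_{11}^2}<\infty$ for some $c>0$.
\end{Hyp}

Let $W:=J/\sqrt N$ and $H_N(z):=-\frac12\ip z{Wz}$ for $z\in\R^N$. The spherical model weights the uniform measure on $\{\|z\|^2=R^2N\}$ by $e^{-\beta H_N}$. The Gaussian model weights the standard Gaussian measure by $\exp(-\beta H_N-\frac{\beta^2}{4N}\|z\|^4+\frac\lambda2\|z\|^2)$. Their limiting pressures are related by \cite{GT}
\begin{equation}\label{eq:dual}
A^g(\beta,\lambda)=\max_{R^2>0}\Big(A^{sf}(\beta,R^2)-\frac{\beta^2R^4}4+\frac{(\lambda-1)R^2}2+\frac12\log R^2+\frac12\Big).
\end{equation}
Set
$$
r:=\beta R^2,\qquad \bar r:=\min(r,1),\qquad q:=r-\bar r,\qquad u:=\bar r+1/\bar r .
$$
In our normalisation $A^{sf}$ equals $r^2/4$ for $r\le1$ and $r-\frac12\log r-\frac34$ for $r\ge1$. Thus $r$ is the inverse temperature in units of the critical one, and the maximum in \eqref{eq:dual} is attained when $(1-\lambda)/\beta=u-r$. We always take the parameters dual in this sense. After multiplying the spins by $\sqrt\beta$, the two Gibbs measures become
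\begin{equation}\label{eq:gibbs}
\wg(dz)\propto e^{-\frac12\ip z{(u-W)z}-\frac14S^2}\,dz,\qquad \ws=\wg(\,\cdot\mid S=0),\qquad S:=\frac{\|z\|^2-rN}{\sqrt N}.
\end{equation}

The existing results on these measures are of a different kind. The limit of finitely many coordinates is described in \cite{BDG} for the soft model. Barbier and S\'aenz \cite{BS} treat the spherical model with rotationally invariant couplings, for a fixed number of coordinates in the eigenbasis and at high temperature. For Berlin--Kac models without disorder, Lukkarinen \cite{Lu} approximates the measure in Wasserstein distance by a Gaussian field plus an independent condensate. Landon and Sosoe \cite{LS} found the non-Gaussian fluctuations of the overlap at low temperature, which are those of the condensate. The fluctuations of the free energy are studied in \cite{BL} for the spherical model and in \cite{LL} for the soft one. Growing blocks of spins go back to \cite{BZ}. Thresholds at or near criticality were recently obtained for the Curie--Weiss model \cite{GLS,JLT}, and the Hopfield model at high temperature is considered in \cite{Lo}. We know of no earlier sharp threshold for the two spin glasses \eqref{eq:gibbs}.

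We write $d$ for the total variation distance, with values in $[0,1]$, and $\omega_k$ for the law of $(z_1,\dots,z_k)$ under $\omega$. Let
$$
\Delta(\rho):=d\big(\NN(0,1),\NN(0,\rho)\big).
$$
We allow $r$ to depend on $N$, with a limit $r_\infty\in(0,\infty)$. In limiting formulas $r,\bar r,q,u$ stand for their limits. For $0<\theta<1$ we define
\begin{equation}\label{eq:V}
g:=\frac{u-\sqrt{u^2-4(1-\theta)}}2,\qquad
V:=\frac{4\bar rg}{1-\bar rg}-\frac{2g}{u-2g}+\frac{4qg}{\theta}.
\end{equation}
Our first result compares the two ensembles.

\begin{theorem}\label{th:1}
Assume \textbf{H}, $r\to r_\infty\in(0,\infty)$ and $k/N\to\theta$. If $0<\theta<1$, then in probability
\begin{equation}\label{eq:profile}
d(\ws_k,\wg_k)\longrightarrow\Delta\Big(\frac{V}{\bar r^2(V+2)}\Big)\in(0,1).
\end{equation}
The distance tends to $0$ if $\theta=0$ and to $1$ if $\theta=1$.
\end{theorem}

For the second result, let $\GG_n$ be the set of mixtures of at most $n$ Gaussian laws on $\R^k$. In $d(\omega_k,\GG_n)$ the infimum is taken at fixed disorder, so weights, means and covariances may all depend on $J$.

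\begin{theorem}\label{th:2}
Assume \textbf{H} and $r\to r_\infty\in(0,\infty)$. Let $\omega$ be either $\ws$ or $\wg$, and put
\begin{equation}\label{eq:kstar}
k_*:=N^{1/3}+N(1-r)_+^2+N^{2/3}(r-1)_+ .
\end{equation}
The following limits hold in probability.
\begin{enumerate}
\item[(i)] If $k/k_*\to0$, then $d(\omega_k,\GG_2)\to0$. If moreover $N^{1/3}(r-1)$ is bounded above, then $d(\omega_k,\GG_1)\to0$.
\item[(ii)] If $k/k_*\to\infty$, then $d(\omega_k,\GG_n)\to1$ for every fixed $n$.
\item[(iii)] If $r_\infty<1$ and $k/N\to\theta\in(0,1)$, then $d(\ws_k,\GG_1)\to\Delta(V/V_0)>0$, where $V_0:=2r^2/(1-r^2)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Call $\rho$ the argument of $\Delta$ in \eqref{eq:profile}. As $r\to0$ it tends to $1-\theta$, the value for free spins. For $r\ge1$ one has $V=(1-\sqrt\theta)(3\sqrt\theta+4q)/\theta$. As $\theta\to0$, the difference $1-\rho$ is asymptotic to $\theta$ for $r<1$, to $\frac23\sqrt\theta$ for $r=1$, and to $\theta/(2q)$ for $r>1$.
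\end{remark}

\begin{remark}
The exponents have the following origin. Fixing $k$ spins lowers the spectral edge of the remaining system by about $k/N$. Without a condensate, the constraint becomes visible when this shift reaches the modes that carry the fluctuations of $\|z\|^2$. These lie within $N^{-2/3}+(1-r)_+^2$ of the edge. A condensate absorbs the constraint in its amplitude, which then fluctuates on the scale $N^{1/6}q^{-1/2}$, while $k$ spins measure this amplitude with an error $\sqrt{N/k}$.
\end{remark}

The theorems are proved in Section \ref{sec:proof}, in three steps.
\begin{enumerate}
\item We collect estimates on the disorder and compare both Gibbs measures with a Gaussian reference measure.
\item We obtain \eqref{eq:profile} from a conditional local limit theorem, following the method of \cite{DF2}. The disorder enters through $V$, whose computation involves the top eigenvector of $W$ and the resolvent of a minor.
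\item We locate $k_*$. Below it the constraint can be removed, or absorbed by a small shift. Above it a quadratic function of the observed spins is more concentrated than Gaussian laws allow.
\end{enumerate}
Section \ref{sec:concl} contains some comments and open problems.

Throughout, $\mu[F]$ is the mean of $F$ under $\mu$, and $\varphi_v$ is the centred normal density of variance $v$. The letters $c,K$ denote positive constants which may change from line to line.

\section{Proof of the Theorems}\label{sec:proof}

\subsection{Estimates on the Disorder}

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $W$ and $v_j$ orthonormal eigenvectors, and set $a_j:=\ip{v_j}z$. The Stieltjes transform of the semicircle law is $m(t)=(t-\sqrt{t^2-4})/2$, so that $m(u)=\bar r$. We split $z=(x,y)$ with $x\in\R^k$, and correspondingly
$$
W=\begin{pmatrix}A&B^T\\B&D\end{pmatrix},\qquad C_t:=(t-D)^{-1}.
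$$
When $C_t$ acts on $\R^N$, it is extended by zero on the first $k$ coordinates.

Besides the semicircle law and $\|W\|\to2$, we use three known results.
\begin{enumerate}
\item[(W1)] For fixed $j$, the vector $(N^{2/3}(\lambda_i-2))_{i\le j}$ converges in law to a vector with almost surely distinct coordinates \cite{LY,RRV}.
\item[(W2)] For $N^{-3/4}\le\eta\le1$ one has $\E|\Tr(2+i\eta-W)^{-1}-Nm(2+i\eta)|\le K/\eta$. The Kolmogorov distance between the empirical spectral law and the semicircle law is $O_P(N^{-1}\log^2N)$ \cite[Theorems 1.1 and 1.4]{GNTT}.
\item[(W3)] Let $X$ be obtained from $W$ by replacing a deterministic symmetric set of entries with zeros. Uniformly over deterministic symmetric matrices $A_0$ and $Z>0$,
$$\lambda_{\max}(A_0+X)\le\lambda_{\max}\big(Z^{-1}+A_0+\E XZX\big)+o_P(1).$$
This is the sharp matrix concentration inequality of \cite[\S2.3]{BvH}, applied after truncating the couplings at $\log N$, combined with Lehner's formula \cite{Le} for the edge of the free model.
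\end{enumerate}
Integrating by parts, the second statement in (W2) gives
\begin{equation}\label{eq:kolm}
\Tr(u-W)^{-1}=rN+O_P\Big(\frac{\log^2N}{u-2}\Big)\qquad\text{if } u-2\gg N^{-2/3}.
\end{equation}

Define
$$
\Sigma:=\sum_{j\ge2}\frac{v_jv_j^T}{\lambda_1-\lambda_j},\qquad
\kappa:=N^{-2/3}+(1-r)_+^2,\qquad \ell:=\lceil N\kappa^{3/2}\rceil,\qquad b:=\frac{\sqrt\ell}\kappa .
$$
Thus $b^2\asymp N/\sqrt\kappa$. Passing to subsequences, we may assume that one of the following regimes holds. In each we choose a number $w$ and a covariance matrix $G$.
\begin{enumerate}
\item[(I)] $r_\infty<1$. We take $w:=u$ and $G:=(w-W)^{-1}$.
\item[(II)] $r_\infty=1$, the sequence $N^{1/3}(r-1)$ is bounded above, and $\ell$ is either bounded or divergent. We take $G:=(w-W)^{-1}$, where $w>\lambda_1$ is determined by $\Tr G=rN$.
\item[(III)] $N^{1/3}(r-1)\to\infty$. We take $w:=\lambda_1$ and $G:=\Sigma$.
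\end{enumerate}
The reference measure is $\nu:=\NN(0,G)$. Note that $k_*\asymp N\kappa$ in (I) and (II), while $k_*\asymp qN^{2/3}$ in (III).

In the next two lemmas all relations hold in probability. For Gaussian couplings, part (a) below is contained in \cite{LS}.

\begin{lemma}\label{lem:edge}
(a) $\Tr\Sigma=N+O(N^{2/3})$ and $\Tr\Sigma^2=O(N^{4/3})$.

(b) Let $N^{-2/3}\ll\eta\ll1$ and $0\le k=O(N\eta)$. If $t$, possibly random, satisfies $t-2+k/N\sim\eta$, then $C_t>0$, $\|C_t\|\sim1/\eta$ and $\Tr C_t^2\sim N/(2\sqrt\eta)$.

(c) In regime (II),
$$w-\lambda_1\asymp w-\lambda_{15\ell}\asymp\kappa,\qquad \|G\|_{\HS}\asymp b,\qquad w-u=o(N^{-1/2}).$$
If $\ell\to\infty$, then also $w-2\sim\kappa$.
\end{lemma}

\begin{proof}
(a) Put $e_j:=N^{2/3}(2-\lambda_j)$ and $d_j:=e_j-e_1$. By (W2) with $\eta=N^{-2/3}$,
$$\sum_j(e_j+i)^{-1}=N^{1/3}+O_P(1).$$
The imaginary part gives $\sum_j(1+e_j^2)^{-1}=O_P(1)$. By (W1), $e_1$ and $1/d_2$ are tight, so $|e_j+i|\le O_P(1)\,d_j$ uniformly in $j\ge2$. Hence $d_j^{-2}$ and $|d_j^{-1}-(e_j+i)^{-1}|$ are both at most $O_P(1)(1+e_j^2)^{-1}$. Summing over $j\ge2$ proves (a).

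(b) Consider
$$F_N(\zeta):=\frac{\Tr(2+\eta\zeta-W)^{-1}-N}{N\sqrt\eta}.$$
By (W2), $F_N(iL)\to-\sqrt{iL}$ for every $L>0$. By (W1) the poles of $F_N$ lie to the left of $o_P(1)$. Hence $|F_N'|\le K|\operatorname{Im}F_N(i)|$ on compact subsets of $\mathbb C\setminus(-\infty,0]$, with probability tending to one. Vitali's theorem gives
\begin{equation}\label{eq:vitali}
F_N(\zeta)\to-\sqrt\zeta\qquad\text{locally uniformly on }\mathbb C\setminus(-\infty,0].
\end{equation}
Differentiating near $\zeta=1$ and using (W1) proves (b) for $k=0$. The general case follows because $\sqrt{N/(N-k)}\,D$ is a Wigner matrix and $\sqrt{N/(N-k)}\,t-2\sim\eta$.

(c) Suppose first that $\ell\to\infty$. Then $r<1$ and $\kappa\sim(1-r)^2\sim u-2$. Applying \eqref{eq:vitali} with $\eta=\kappa$ gives $w-2\sim\kappa$, and then $\Tr G^2\asymp b^2$ by (b). By Stieltjes inversion, $\ell^{-1}\sum_j\delta_{(2-\lambda_j)/\kappa}$ converges vaguely to $\pi^{-1}\sqrt{s_+}\,ds$. Therefore $w-\lambda_{15\ell}=O_P(\kappa)$. Finally \eqref{eq:kolm}, (b) and the mean value theorem give $w-u=O_P(\log^2N/(N\sqrt\kappa))=o_P(N^{-1/2})$.

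Suppose next that $\ell$ is bounded, so $r=1+O(N^{-1/3})$ and $u=2+O(N^{-2/3})$. For every sequence $\eta$ as in (b), \eqref{eq:vitali} shows that $\Tr(2+\eta-W)^{-1}<rN$ with probability tending to one. Hence $w-\lambda_1=O_P(N^{-2/3})$. Moreover
$$rN=\Tr G\ge(w-\lambda_1)^{-1}+\Tr\Sigma-(w-\lambda_1)\Tr\Sigma^2,$$
so (a) gives $(w-\lambda_1)^{-1}=O_P(N^{2/3})$. The remaining claims follow from (a) and (W1).
\end{proof}

The next lemma computes the three terms of $V$.

\begin{lemma}\label{lem:V}
Let $k/N\to\theta\in(0,1)$ and $C:=C_u$. Then $\|C\|=O(1)$ and
$$
\frac1N\Tr C^2\to\frac g{u-2g},\qquad \frac1N\Tr CG\to\frac{\bar rg}{1-\bar rg}.
$$
If $r_\infty>1$, then also $\ip{v_1}{Cv_1}\to g/\theta$.
\end{lemma}

\begin{proof}
Put $s:=1-\theta$. The spectrum of $D$ converges to $[-2\sqrt s,2\sqrt s]$. For $t>2\sqrt s$ we have $N^{-1}\Tr C_t\to g(t)$, the smaller root of $g^2-tg+s=0$. Since $g(u)=g$ and $-g'(t)=g(t)/(t-2g(t))$, the first limit follows.

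Fix $t>u$ and let $\mathcal R:=(t-W)^{-1}$. Let $X$ be a function of $D$ with bounded norm. From $(t-W)\mathcal R=1$ we get
$$
\Tr X(t-D)\mathcal R_{yy}-\Tr XB\mathcal R_{xy}=\Tr X .
$$
Schur's formula reads $\mathcal R_{ij}=\mathcal R_{ii}\sum_{l\ne i}W_{il}\mathcal R^{(i)}_{lj}$ for $j\neq i$, where $\mathcal R^{(i)}$ is the resolvent with row and column $i$ removed. Therefore
$$
\Tr XB\mathcal R_{xy}=\sum_{i\le k}\mathcal R_{ii}\sum_{l\ne i,\ j>k}W_{il}\,(\mathcal R^{(i)}X)_{lj}\,W_{ij}.
$$
For $i\le k$, row $i$ of $W$ is independent of $\mathcal R^{(i)}$ and of $X$. By the Hanson--Wright inequality and the rank one perturbation bound, uniformly in $i$, the inner sum is $N^{-1}\Tr X\mathcal R_{yy}+o(1)$, and $\mathcal R_{ii}=m(t)+o(1)$. With $t':=t-\theta m(t)$ we obtain
$$\Tr X(t'-D)\mathcal R_{yy}=\Tr X+o(N).$$
Here $t'=1/m(t)+sm(t)>2\sqrt s$ and $g(t')=sm(t)$. The choice $X=CC_{t'}$ gives
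$$
\frac1N\Tr C\mathcal R\to\frac{sm(t)-g}{u-t'} .
$$
Up to a rank one matrix of bounded norm, $G-\mathcal R$ is positive. Its trace norm is therefore $N(\bar r-m(t))+o(N)$, and we may let $t\downarrow u$. This yields $N^{-1}\Tr CG\to(s\bar r-g)/(\theta\bar r)$. The equation for $g$ gives $s\bar r-g=\bar rg(\bar r-g)$ and $\theta\bar r=(\bar r-g)(1-\bar rg)$, which proves the second limit.

Now let $r_\infty>1$, so $u=2$. For small $t$ of either sign put $\alpha:=2-\theta+tg/\theta$. We condition on $D$ and apply (W3) to $W+tC$, with
$$A_0=0\oplus(D+tC),\qquad Z=1_k\oplus(\alpha-D-tC)^{-1}.$$
This $Z$ is positive because $2-\theta>2\sqrt s$. A direct computation gives
$$
Z^{-1}+A_0+\E XZX=\Big(1+\frac kN+\frac1N\Tr(\alpha-D-tC)^{-1}\Big)1_k\oplus\Big(\alpha+\frac kN\Big)1_{N-k}.
$$
We have $g(2-\theta)=s$ and $-g'(2-\theta)=s/\theta$. Partial fractions then give $N^{-1}\Tr CC_{2-\theta}^2\to g/\theta^2$. Hence
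$$
\lim_N\frac1N\Tr(\alpha-D-tC)^{-1}=s-\frac{tg}\theta\,\frac s\theta+\frac{tg}{\theta^2}+O(t^2)=s+\frac{tg}\theta+O(t^2).
$$
Both blocks thus converge to $2+tg/\theta+O(t^2)$, and
$$
\lambda_1+t\ip{v_1}{Cv_1}\le\lambda_{\max}(W+tC)\le2+tg/\theta+O(t^2)+o_P(1).
$$
Letting $N\to\infty$, and then $t\to0$ from both sides, proves the last limit.
\end{proof}

Since the law of $W$ is invariant under permutations of the sites, conditioning on the spectrum and using Markov's inequality also gives
\begin{equation}\label{eq:exch}
\sum_{i\le k}(G^2)_{ii}=O_P\Big(\frac kN\Tr G^2\Big),\qquad \sum_{i\le k}v_1(i)^2=O_P\Big(\frac kN\Big).
\end{equation}
By Skorokhod's theorem, every subsequence has a further subsequence along which the above estimates hold almost surely, on a suitable probability space. From now on we therefore treat $W$ as a deterministic sequence satisfying them. Statements in probability will refer to the spins.

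\subsection{The Gibbs Measures and the Gaussian Reference}

Let $Y\sim\NN(h,\Gamma)$, and let $c_j$ be the eigenvalues of $\Gamma$. Diagonalising $\Gamma$ gives
\begin{equation}\label{eq:cf}
\big|\E e^{it\|Y\|^2}\big|\le\prod_j(1+4t^2c_j^2)^{-1/4}.
\end{equation}
Suppose that the dimension is of order $N$, that $c_j\asymp1$ and that $\|h\|^2=O(N)$. Then $\|Y\|^2/\sqrt N$ has variance $(2\Tr\Gamma^2+4\ip h{\Gamma h})/N$, and its $j$-th cumulant is $O(N^{1-j/2})$. By \eqref{eq:cf} and Fourier inversion, its density is uniformly within $o(1)$ of the normal density with the same mean and variance. We call this fact the local CLT.

\begin{proposition}\label{pr:gibbs}
(a) In regime (II), the density $f$ of $(\|z\|^2-rN)/b$ under $\nu$ is bounded and Lipschitz uniformly in $N$, and $f(0)\asymp1$. Under $\ws$, the $a_j$ with $j$ outside any one residue class modulo $3$ have joint density at most $K$ with respect to their law under $\nu$. Moreover, for every quadratic form $Q$,
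\begin{equation}\label{eq:quad}
\ws\big[(Q-\nu[Q])^2\big]\le K\Var_\nu Q .
\end{equation}

(b) In regime (III), under both $\ws$ and $\wg$, the law of $z^\perp:=z-a_1v_1$ is at distance $o(1)$ from $\nu$.

(c) In every regime, $S$ has bounded second moment under $\wg$. Its density converges to $\varphi_{2\bar r^2}$, both in $L^1$ and at the origin. For symmetric matrices $P$ of bounded norm,
\begin{equation}\label{eq:lln}
N^{-1}\ip z{Pz}-N^{-1}\Tr PG-q\ip{v_1}{Pv_1}\to0\qquad\text{in probability}.
\end{equation}
In regime (I) the same statements hold for $\nu$, with $V_0$ in place of $2\bar r^2$.
\end{proposition}

\begin{proof}
(a) By Lemma \ref{lem:edge}(c), each residue class contains $5\ell$ indices $j$ with $\nu[a_j^2]\ge c/\kappa$. By \eqref{eq:cf}, the characteristic function of $b^{-1}\sum a_j^2$, with the sum taken over that class, is bounded by
\begin{equation}\label{eq:dom}
(1+ct^2/\ell)^{-5\ell/4}\le(1+ct^2)^{-5/4}.
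\end{equation}
So this partial sum, and also the full sum, have bounded Lipschitz densities.

Next, $(\|z\|^2-rN)/b$ has the form $\sum_jg_j(\xi_j^2-1)$, with independent standard Gaussians $\xi_j$, decreasing $g_j>0$ and $\sum g_j^2\asymp1$. Along subsequences it converges in law to a nondegenerate variable $\sum_j\bar g_j(\xi_j^2-1)+\bar\sigma\xi_0$. By \eqref{eq:dom} the densities converge uniformly. The limiting density is positive at $0$. This is clear if $\bar\sigma>0$. Otherwise $\bar g_1>0$, the density of $\bar g_1(\xi_1^2-1)$ is positive on $[0,\infty)$, and the centred remainder is nonpositive with positive probability. Hence $f(0)\asymp1$.

The measure $\ws$ is $\nu$ conditioned on $\|z\|^2=rN$. The density in the second claim is thus a value of the density of the omitted partial sum, divided by $f(0)$, and is bounded. For \eqref{eq:quad}, expand $Q$ in the monomials $a_ia_j$ and group them as $Q=Q_0+Q_1+Q_2$, where $Q_t$ involves no index from class $t$. The monomials are uncorrelated under $\nu$, so $\Var_\nu Q_t\le\Var_\nu Q$. The density bound now applies to each $Q_t$.

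(b) Put
$$\psi(s):=\exp\big(\tfrac12(w-u)\sqrt N\,s-\tfrac14s^2\big).$$
In all three regimes the coefficient of $s$ tends to zero. In regime (III) let $T:=\|z^\perp\|^2$. Changing variables from $a_1$ to $S$, the law of $(S,z^\perp)$ under $\wg$ is proportional to
\begin{equation}\label{eq:joint}
\psi(s)\,(rN+s\sqrt N-T)_+^{-1/2}\,ds\,\nu(dz^\perp),
\end{equation}
where the negative power is understood to be zero for nonpositive arguments. Setting $s=0$ gives the law of $z^\perp$ under $\ws$. We claim that
\begin{equation}\label{eq:flat}
\sup_{|t-rN|\le N^{2/3}}\nu\Big[\big|\sqrt{qN}\,(t-T)_+^{-1/2}-1\big|\Big]\to0 .
\end{equation}
Let $L:=qN^{1/3}\to\infty$. By Lemma \ref{lem:edge}(a), $\nu[(T-N)^2]=O(N^{4/3})$. By (W1), the variables $a_2,a_3$ alone make the density of $T$ at most $KN^{-2/3}$. On $\{|T-N|\le qN/2\}$ the integrand in \eqref{eq:flat} is bounded and tends to zero in probability. The complementary event has probability $O(L^{-2})$. Splitting it according to whether $t-T$ exceeds $N^{2/3}L^{-2}$, its contribution is at most
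$$
KN^{1/3}\sqrt L\,\big(N^{-1/3}L\cdot L^{-2}+N^{1/3}L^{-1}\cdot N^{-2/3}\big)+KL^{-2}\to0 .
$$
This proves \eqref{eq:flat}. The density bound also gives $\nu[(t-T)_+^{-1/2}]\le2$ for all $t$. Hence the region $|s|>N^{1/6}$ is negligible in \eqref{eq:joint}, even after multiplication by $s^2$. This proves (b), together with the statements on $S$ in regime (III).

(c) In regime (III), \eqref{eq:lln} follows from (b). Indeed, in probability,
$$a_1^2=qN+o(N),\qquad \ip{v_1}{Pz^\perp}=O(N^{1/3}),\qquad \ip{z^\perp}{Pz^\perp}=\Tr PG+O(N^{2/3}).$$
In the other two regimes $d\wg/d\nu=\psi(S)/\nu[\psi(S)]$.

In (I), by \eqref{eq:kolm} and the local CLT, the density of $S$ under $\nu$ converges uniformly to $\varphi_{V_0}$, because $-2m'(u)=V_0$. As $1/V_0+1/2=1/(2r^2)$, the statements on $S$ follow. The density $d\wg/d\nu$ is bounded, and \eqref{eq:lln} follows from Chebyshev's inequality.

In (II), the density of $S$ under $\wg$ is proportional to $\psi(s)f(s\sqrt N/b)$, and $\sqrt N/b\to0$. Part (a) gives the statements on $S$, and also $d\wg/d\nu\le Kb/\sqrt N$. By Chebyshev's inequality under $\nu$, a fixed deviation in \eqref{eq:lln} has $\wg$-probability $O(b^3N^{-5/2})$. This vanishes because $b=O(N^{2/3})$.
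\end{proof}

\subsection{Distance Between the Ensembles}

We treat two measures together. Let $\mu$ have density proportional to $\exp(-\frac12\ip z{(u-W)z}-\frac\varepsilon4S^2)$. Either $\varepsilon=1$, so that $\mu=\wg$, or $\varepsilon=0$ and we are in regime (I), so that $\mu=\nu$. Put $\sigma^2:=2\bar r^2$ in the first case and $\sigma^2:=V_0$ in the second, and define $\tau>0$ by $\tau^{-2}:=1/V+\varepsilon/2$.

We first check that
\begin{equation}\label{eq:ends}
0<\tau<\sigma,\qquad \lim_{\theta\to0}\tau=\sigma,\qquad\lim_{\theta\to1}\tau=0 .
\end{equation}
For $r_\infty\ge1$ this follows from $V=(1-\sqrt\theta)(3\sqrt\theta+4q)/\theta$. For $r_\infty<1$, the number $g$ decreases from $r$ to $0$ as $\theta$ goes from $0$ to $1$, and $u-2g\ge(1-rg)/r$. Hence
$$
\frac{dV}{dg}=\frac{4r}{(1-rg)^2}-\frac{2u}{(u-2g)^2}\ge\frac{2r(1-r^2)}{(1-rg)^2}>0 .
$$
So $V$ decreases strictly from $V_0$ to $0$ as a function of $\theta$, and \eqref{eq:ends} follows.

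\begin{proposition}\label{pr:profile}
If $k/N\to\theta\in(0,1)$, then $d(\ws_k,\mu_k)\to\Delta(\tau^2/\sigma^2)$.
\end{proposition}

\begin{proof}
Let $p(s)$ and $p(s\mid x)$ be the continuous density of $S$ under $\mu$ and its conditional density given $x$. Since $\ws=\mu(\,\cdot\mid S=0)$,
\begin{equation}\label{eq:bayes}
\frac{d\ws_k}{d\mu_k}(x)=\frac{p(0\mid x)}{p(0)},\qquad p(0)\to\varphi_{\sigma^2}(0).
\end{equation}
Put $C:=C_u$ and $\hat y:=CBx$. Given $x$, the law of $y$ is $\NN(\hat y,C)$ reweighted by $e^{-\varepsilon S^2/4}$. Before reweighting, the mean and variance of $S$ are
$$
M(x):=\frac{\|x\|^2+\|\hat y\|^2+\Tr C-rN}{\sqrt N},\qquad V(x):=\frac{2\Tr C^2+4\ip{\hat y}{C\hat y}}N .
$$

We show that $M$ is tight. Integrating by parts in $y$ along the vector field $C(y+\hat y)$, whose divergence is $\Tr C$, we get
$$
M(x)=\mu\Big[S\Big(1+\frac\varepsilon N\ip{C(y+\hat y)}y\Big)\,\Big|\,x\Big].
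$$
The scalar product is at most $K\|z\|^2$ in modulus. So $\mu[|M|]\le K\mu[|S|+S^2]$, which is bounded by Proposition \ref{pr:gibbs}(c).

We may therefore restrict to $|M(x)|\le K$ and $\|x\|^2\le2rN$. There the local CLT shows that the normalising constant of the reweighting is bounded below. The conditional law of $y$ thus has bounded density with respect to $\NN(\hat y,C)$. Consequently $\ip y{Cy}=\ip{\hat y}{C\hat y}+\Tr C^2+o(N)$ in probability. By \eqref{eq:lln} with $P=C$, and by Lemma \ref{lem:V},
$$
V(x)=\frac4N\Tr CG+4q\ip{v_1}{Cv_1}-\frac2N\Tr C^2+o(1)\to V
$$
in probability. Setting $Y:=\tau^2M(x)/V$, the local CLT now gives
$$
p(s\mid x)=\varphi_{\tau^2}(s-Y)+o(1)
$$
in probability, both uniformly in $s$ and in $L^1(ds)$.

It follows that $\mu[e^{itS}]=e^{-t^2\tau^2/2}\mu[e^{itY}]+o(1)$. As $S$ converges in law to $\NN(0,\sigma^2)$, the variable $Y$ converges in law to $\NN(0,\sigma^2-\tau^2)$. By \eqref{eq:bayes},
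\begin{equation}\label{eq:LR}
\frac{d\ws_k}{d\mu_k}=\frac\sigma\tau\,e^{-Y^2/(2\tau^2)}+o(1)\qquad\text{in $\mu$-probability}.
\end{equation}
The function of $Y$ on the right is the density of $\NN(0,(\sigma^2-\tau^2)\tau^2/\sigma^2)$ with respect to $\NN(0,\sigma^2-\tau^2)$. Since $d(\ws_k,\mu_k)=\mu[(1-d\ws_k/d\mu_k)_+]$, bounded convergence concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:1}]
For $0<\theta<1$ apply Proposition \ref{pr:profile} with $\varepsilon=1$, in which case $\tau^2/\sigma^2=V/(\bar r^2(V+2))$. The distance is nondecreasing in $k$, so the cases $\theta=0$ and $\theta=1$ follow from \eqref{eq:ends}.
\end{proof}

\subsection{Gaussian Marginals Below the Threshold}

Here and in the next subsection we take $C:=C_w$ and use the decomposition
\begin{equation}\label{eq:split}
z=\hat z+z',\qquad \hat z:=(x,CBx),\qquad z'=C(w-W)z .
\end{equation}
The vector $\hat z$ is a linear function of the observed spins. Under $\nu$, the vector $z'$ has covariance $C$, because $C(w-W)C=C$. In regimes (I) and (II) it is independent of $x$ under $\nu$. In regime (III) it depends only on $z^\perp$.

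\begin{proof}[Proof of Theorem \ref{th:2}(i)]
We have $k=o(N)$, so by Theorem \ref{th:1} it is enough to consider $\ws$.

\emph{Regime (I).} Proposition \ref{pr:profile} with $\varepsilon=0$, together with \eqref{eq:ends} and monotonicity in $k$, gives $d(\ws_k,\nu_k)\to0$.

\emph{Regime (II).} We prove the same conclusion. First we claim that
\begin{equation}\label{eq:small}
\Tr G^2-\Tr C^2=o(b^2).
\end{equation}
If $\ell\to\infty$, Lemma \ref{lem:edge}(b) shows that both traces are asymptotic to $N/(2\sqrt\kappa)$. If $\ell$ is bounded, we use
$$G-C=G_{\cdot x}G_{xx}^{-1}G_{x\cdot}\ge0,\qquad \|G_{xx}^{-1}\|\le\|w-W\|\le5.$$
By \eqref{eq:exch}, $\Tr(G-C)\le5\sum_{i\le k}(G^2)_{ii}=O(kN^{1/3})=o(N^{2/3})$. As $\Tr G^2-\Tr C^2\le2\|G\|\Tr(G-C)$, this proves \eqref{eq:small}.

By the independence of $\hat z$ and $z'$,
$$\Var_\nu(\|z\|^2-\|z'\|^2)=2(\Tr G^2-\Tr C^2)=o(b^2).$$
Let $\phi$ be the characteristic function of $(\|z\|^2-rN)/b$ under $\nu$, and let $\phi_x$ be its conditional version given $x$. Both are close to the characteristic function of $(\|z'\|^2-\Tr C)/b$. Hence $\nu[|\phi_x(t)-\phi(t)|]\to0$ for each $t$.

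Since $0\le C\le G$, \eqref{eq:small} implies that at least $5\ell$ eigenvalues of $C$ exceed $c/\kappa$. So $\phi_x$ obeys the bound \eqref{eq:dom} for every $x$. Fourier inversion gives $\nu[|f(0\mid x)-f(0)|]\to0$, where $f(\,\cdot\mid x)$ is the conditional density. We conclude because $d\ws_k/d\nu_k=f(0\mid x)/f(0)$ and $f(0)\asymp1$.

\emph{Regime (III).} We show that $\ws_k$ is at distance $o(1)$ from the marginal on $k$ spins of
$$
\tfrac12\NN\big(\sqrt{qN}\,v_1,\Sigma\big)+\tfrac12\NN\big(-\sqrt{qN}\,v_1,\Sigma\big).
$$
For $\zeta\sim\nu$ put
$$
\chi(\zeta):=\sqrt{\max(rN-\|\zeta\|^2,\ qN/2)}-\sqrt{qN}.
$$
This function is $\sqrt{2r/q}$-Lipschitz. By Lemma \ref{lem:edge}(a), $\chi(\zeta)=O(N^{1/6}q^{-1/2})$ in probability. By Proposition \ref{pr:gibbs}(b) and symmetry, $\ws$ is at distance $o(1)$ from the law of $\pm((\sqrt{qN}+\chi(\zeta))v_1+\zeta)$, with an independent fair sign.

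Let $\tilde v$ agree with $v_1$ on the first $k$ sites and vanish elsewhere. Put $\vartheta:=\|\tilde v\|^2$ and
$$e:=\frac{\tilde v-\vartheta v_1}{1-\vartheta}.$$
Then $e$ is orthogonal to $v_1$ and agrees with $v_1$ on the first $k$ sites. Moreover $\|e\|^2=\vartheta/(1-\vartheta)=O(k/N)$ by \eqref{eq:exch}. It therefore suffices to show that the laws of $\zeta+\chi(\zeta)e$ and of $\zeta$ merge. We may assume $e\ne0$.

Let $|e|_*^2:=\ip e{(\lambda_1-W)e}\le5\|e\|^2$. Write $\zeta=\zeta'+\xi e/|e|_*$, with $\xi$ standard normal and independent of $\zeta'$. Given $\zeta'$, the shift replaces $\xi$ by $\xi+h(\xi)$, where $h(\xi):=|e|_*\chi(\zeta)$. We have
$$
\|h'\|_\infty=O\Big(\sqrt{\frac k{qN}}\Big)\to0,\qquad h(\xi)=O\Big(\sqrt{\frac k{qN^{2/3}}}\Big)\to0\quad\text{in probability}.
$$
The map $\xi\mapsto\xi+h(\xi)$ is thus increasing and bi-Lipschitz. By a change of variables, the required distance equals
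$$
\E\Big(1-(1+h'(\xi))\frac{\varphi_1(\xi+h(\xi))}{\varphi_1(\xi)}\Big)_+,
$$
which tends to zero.
\end{proof}

\subsection{Loss of Gaussianity}

We use the Carbery--Wright inequality \cite{CW}. If $Q\not\equiv0$ is a polynomial of degree at most two in a standard Gaussian vector, then
\begin{equation}\label{eq:CW}
\mathbb P\big(|Q|\le\delta\,(\E Q^2)^{1/2}\big)\le K\sqrt\delta\qquad(\delta>0),
\end{equation}
where $K$ does not depend on the dimension.

\begin{proof}[Proof of Theorem \ref{th:2}(ii)]
The assumption forces $k_*=o(N)$, so we are in regime (II) or (III). Marginals of Gaussian laws are Gaussian, hence $d(\omega_k,\GG_n)$ is nondecreasing in $k$. Decreasing $k$, we may assume $k_*\ll k\ll N$. By Theorem \ref{th:1} it is then enough to consider $\ws$.

Lemma \ref{lem:edge}(b) with $\eta=k/N$ gives
\begin{equation}\label{eq:Csmall}
\|C\|\sim N/k=o(1/\kappa),\qquad \|C\|_{\HS}=o(b),
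\end{equation}
while $\|G\|_{\HS}=O(b)$. We derive from this two properties of the vector $\hat z$ of \eqref{eq:split}.

The first is that, for some numbers $c_N$ depending only on the disorder,
\begin{equation}\label{eq:rigid}
\|\hat z\|^2=c_N+o(b)\qquad\text{in $\ws$-probability}.
\end{equation}
Indeed $\|\hat z\|^2=rN-Q(z)$ on the sphere, where $Q(z):=2\ip z{z'}-\|z'\|^2$. Wick's formula and \eqref{eq:Csmall} give
$$
\Var_\nu Q\le K\big(\|G\|_{\HS}\|C\|_{\HS}+\|C\|_{\HS}^2\big)=o(b^2).
$$
In regime (II), \eqref{eq:rigid} now follows from \eqref{eq:quad}. In regime (III) we have $Q(z)=Q(z^\perp)+2a_1\ip{v_1}{z'}$, and Proposition \ref{pr:gibbs}(b) handles the first term. In probability, the second term is
$$O\big(\sqrt{qN\|C\|}\big)=O\big(N\sqrt{q/k}\big)=o(N^{2/3})=o(b),$$
since $k\gg qN^{2/3}$.

For the second property, let $\Pi$ be the projection onto the span of $v_3,v_6,\dots,v_{3\ell}$. We claim that for every $\delta>0$,
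\begin{equation}\label{eq:spread}
\sup_{h\in\R^N}\ws\big(\|\Pi(\hat z-h)\|^2\le\delta\ell/\kappa\big)\le K\sqrt\delta+o(1).
\end{equation}
We have $\nu[\|\Pi(z-h)\|^2]\ge\Tr\Pi G\ge c\ell/\kappa$. By \eqref{eq:CW} and Proposition \ref{pr:gibbs}(a),(b), the bound \eqref{eq:spread} holds with $z$ in place of $\hat z$. Furthermore $\nu[\|\Pi z'\|^2]\le\ell\|C\|=o(\ell/\kappa)$, and the standard deviation of a nonnegative quadratic form under $\nu$ is at most $\sqrt2$ times its mean. By \eqref{eq:quad} or Proposition \ref{pr:gibbs}(b), $\|\Pi z'\|^2=o(\ell/\kappa)$ in $\ws$-probability. The triangle inequality gives \eqref{eq:spread}.

Now take a mixture of Gaussian laws $\gamma_1,\dots,\gamma_n$ on $\R^k$. Under $\gamma_i$ the vector $\hat z$ is Gaussian, say with mean $h_i$ and covariance $\Gamma_i$. Consider the event, depending on $x$ alone,
$$
E:=\big\{\,\big|\|\hat z\|^2-c_N\big|\le\delta^4b\,\big\}\cap\bigcap_{i\le n}\big\{\|\Pi(\hat z-h_i)\|^2>\delta\ell/\kappa\big\}.
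$$
By \eqref{eq:rigid} and \eqref{eq:spread}, $\ws_k(E)\ge1-Kn\sqrt\delta-o(1)$, uniformly in the mixture.

If $\Tr\Pi\Gamma_i\le\delta^2\ell/\kappa$, Markov's inequality gives $\gamma_i(E)\le\delta$. Otherwise
$$\|\Gamma_i\|_{\HS}\ge\ell^{-1/2}\Tr\Pi\Gamma_i\ge\delta^2b.$$
Then $\|\hat z\|^2$ has standard deviation at least $\delta^2b$ under $\gamma_i$, and \eqref{eq:CW} gives $\gamma_i(E)\le K\delta$. So the mixture assigns mass at most $K\delta$ to $E$. Letting $N\to\infty$ and then $\delta\to0$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:2}(iii)]
Proposition \ref{pr:profile} with $\varepsilon=0$ gives $d(\ws_k,\nu_k)\to\Delta(V/V_0)\in(0,1)$. It remains to show that no other Gaussian law does better.

Let $\gamma=\NN(h,\Gamma)$ satisfy $d(\gamma,\ws_k)\le1-c$. By \eqref{eq:cf} and \eqref{eq:bayes}, $d\ws_k/d\nu_k$ is bounded. Hence $d(\gamma,\nu_k)\le1-c'$ for some $c'>0$, and the Hellinger affinity of $\gamma$ and $\nu_k$ is bounded below. This affinity equals
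$$
\prod_j\Big(\frac{2\sqrt{t_j}}{1+t_j}\Big)^{1/2}\exp\Big(-\frac14\ip h{(\Gamma+G_{xx})^{-1}h}\Big),
$$
where the $t_j$ are the eigenvalues of $G_{xx}^{-1}\Gamma$. Therefore $\|\Gamma-G_{xx}\|_{\HS}+\|h\|=O(1)$.

Up to an additive constant, the variable $M$ in the proof of Proposition \ref{pr:profile} is $N^{-1/2}\ip x{(1+B^TC^2B)x}$, and the matrix here has bounded norm. Its means under $\gamma$ and $\nu_k$ thus differ by $O(1)$, and its variances by $o(1)$. All its higher cumulants vanish in the limit under both measures. Under $\nu_k$ it converges in law to $\NN(0,V_0-V)$. So along subsequences it converges under $\gamma$ to $\NN(a,V_0-V)$, for some $a\in\R$.

Under $\ws_k$, by \eqref{eq:LR}, $M$ converges in law to $\NN(0,(V_0-V)V/V_0)$. We test with the events $\{|M|\le t\}$, whose limiting probability under $\gamma$ is largest for $a=0$. Optimising in $t$ gives $\liminf d(\gamma,\ws_k)\ge\Delta(V/V_0)$.
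\end{proof}

\section{Conclusions and Outlooks}\label{sec:concl}

For the two-body models in zero field, the Legendre duality of \cite{GT} extends from the pressures to the Gibbs measures. It holds at fixed disorder and at every temperature for $o(N)$ spins, the same range as for free spins. At and below the critical temperature this cannot be explained by both laws being Gaussian. For $k_*\ll k\ll N$ they agree with each other, and both are asymptotically singular with respect to every mixture of boundedly many Gaussians. Neither $k_*$ nor the profile \eqref{eq:profile} depends on the law of the couplings, within hypothesis \textbf{H}.

We have not determined the distance from the Gaussian laws when $k$ is exactly of order $k_*$ and $r_\infty\ge1$. At fixed $r\ge1$ we expect it to converge in law to a functional of the Airy point process.

Finally, our proofs use the quadratic form of the Hamiltonian throughout. In mixed $p$-spin models with one step of replica symmetry breaking, a change of radius can reorder the pure states, as the temperature chaos of \cite{BSZ} suggests. The radial fluctuations of a Gaussian model might then change the weights of the states by factors of order one. If so, the two ensembles would have dual pressures and yet differ on a single spin. We leave this as an open problem.

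\end{document}
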